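# A short proof of the bias bound for mixed Finite Elements in spatial regression with PDE penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Azzimonti's bound for the bias of the mixed Finite Element estimator in spatial regression with PDE penalization. The setting is the original one: a coercive, $H^2$-regular elliptic problem with mixed boundary conditions on a convex polytope of dimension $d=2$ or $3$, Lagrange elements of degree $r$ on quasi-uniform meshes, and a true field in $W^{r+1,p}$ with $p>d$. The original proof rests on the $W^{1,p}$-stability of the Galerkin projection. Ours uses Pythagoras' theorem and two elementary estimates for a discrete Green's function, both proved in full. It needs no $W^{2,p}$-regularity of the operator and no smallness of the mesh size. The misfit of the PDE only has to be square integrable.

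## 1 Introduction

In this paper we revisit the error analysis of Spatial Regression with PDE penalization (SR-PDE). The method recovers a field $f_0$ from $n$ noisy point values. It balances the fit to the data against the misfit of a PDE $Lf=u$, weighted by a parameter $\lambda>0$. A mixed Finite Element discretization of degree $r$ returns an estimator $\hat f_h$ of $f_0$ and an estimator $\hat g_h$ of the true misfit $g_0=Lf_0-u$. Their bias is measured by

$$
\mathcal E_h=\|f_0-\mathbb E[\hat f_h]\|_n^2+\lambda\Big[\|f_0-\mathbb E[\hat f_h]\|_{H^1}^2+\|g_0-\mathbb E[\hat g_h]\|_{L^2}^2\Big],
$$

where $\|\cdot\|_n$ is the root mean square over the data locations.

The main convergence theorem of Azzimonti's thesis [4, Theorem 3], see also Azzimonti, Nobile, Sangalli and Secchi [5], states that for fixed $n$ and $\lambda$

$$
\mathcal E_h\le C\Big[h^{2r}\big(|f_0|_{W^{r+1,p}}^2+\lambda|g_0|_{W^{r,p}}^2\big)+\lambda\|g_0\|_{L^2}^2\Big].\tag{1}
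$$

It is proved for $d=2,3$, $p>d$ and $h$ small. Coercivity and $H^2$-regularity of the PDE are standing hypotheses there. The theorem also requires $W^{2,p}$-regularity of the PDE, and that $g_0\in W^{r,p}$ vanish on the Dirichlet boundary. Consistency as $n\to\infty$ was later studied in [3]. Related discretizations of optimal control problems with pointwise tracking are analyzed, e.g., in [6, 8].

The difficulty in (1) is that point values are not controlled by the $H^1$-norm. The only proof of (1) known to us first derives a best approximation inequality over a constrained space of pairs. It then removes the constraint by quoting the $W^{1,p}$-stability of the Galerkin projection, which is a substantial theorem. That theorem is due to Rannacher and Scott [16] in the plane; see [7, Chapter 8] and [12] for three dimensions. Its proofs use weighted or local error estimates for a regularized derivative Green's function. A recent proof by Diening, Rolfes and Salgado [10], for the Dirichlet Laplacian, builds on [11] and uses local harmonic comparison, local duality and decay of oscillations.

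Much less is needed for (1). An orthogonality relation reduces the problem to a pointwise error bound of order $h^r$ for the ordinary Galerkin approximation of $f_0$, and $g_0$ is never approximated. This order is lower than the one sought in maximum norm theory. It therefore suffices to bound the *size* of a discrete Green's function, without comparing it with a continuous one. We do so by inserting three test functions in its defining equation.

The individual devices are classical.

- Powers of a regularized distance were used as weights by Natterer [13] and Nitsche [14].
- Discrete Caccioppoli inequalities go back to Nitsche and Schatz [15]. The nodal identity that we use for ours also appears in [10, proof of Lemma 3.5].
- Our Lemma 3 localizes the duality argument for Dirac data of Scott [17] and Casas [9], by means of an inequality of Agmon's type [2].

What we contribute is the reduction, and the way these devices are combined into a short argument.

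Section 2 fixes the model and the assumptions. Section 3 defines the Finite Element estimator. Section 4 proves the bias bound, and Section 5 compares the proof with the original one.

## 2 Model for pointwise data

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron of diameter $D$. Its boundary is partitioned into $\Gamma_D$, $\Gamma_N$ and $\Gamma_R$. Norms are taken over $\Omega$ unless another set is shown. We observe

$$
z_i=f_0(\mathbf p_i)+\epsilon_i,\qquad \mathbb E[\epsilon_i]=0,\qquad i=1,\dots,n,
$$

at arbitrary fixed points $\mathbf p_i\in\Omega$, and we set

$$
l(f,\psi)=\frac1n\sum_{i=1}^n f(\mathbf p_i)\psi(\mathbf p_i),\qquad \|f\|_n^2=l(f,f).
$$

The field $f_0\in H^2(\Omega)$ satisfies

$$
Lf_0=-\operatorname{div}(\mathbf K\nabla f_0)+\mathbf b\cdot\nabla f_0+cf_0=u+g_0,
$$

where $u\in L^2(\Omega)$ is known and $g_0\in L^2(\Omega)$ is unknown. The boundary conditions are $f_0=h_D$ on $\Gamma_D$, $\mathbf K\nabla f_0\cdot\boldsymbol\nu=h_N$ on $\Gamma_N$, and $\mathbf K\nabla f_0\cdot\boldsymbol\nu+\gamma f_0=h_R$ on $\Gamma_R$. In weak form,

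$$
a(f_0,v)=F(v)+\int_\Omega g_0v\qquad\forall v\in H^1_{\Gamma_D},\tag{2}
$$

where $H^1_{\Gamma_D}=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$ and

$$
a(f,v)=\int_\Omega\big(\mathbf K\nabla f\cdot\nabla v+(\mathbf b\cdot\nabla f+cf)v\big)+\int_{\Gamma_R}\gamma fv,\qquad
F(v)=\int_\Omega uv+\int_{\Gamma_N}h_Nv+\int_{\Gamma_R}h_Rv.
$$

The following two assumptions are in force throughout.

**Assumption 1.** *The coefficients $\mathbf K,\mathbf b,c,\gamma$ are bounded and $\gamma\ge0$. There are $\alpha_K,\alpha>0$ such that $\mathbf K\boldsymbol\xi\cdot\boldsymbol\xi\ge\alpha_K|\boldsymbol\xi|^2$ for all $\boldsymbol\xi\in\mathbb R^d$, and $a(v,v)\ge\alpha\|v\|_{H^1}^2$ for all $v\in H^1_{\Gamma_D}$.*

**Assumption 2.** *For every $g\in L^2(\Omega)$, the function $w\in H^1_{\Gamma_D}$ such that $a(w,v)=\int_\Omega gv$ for all $v\in H^1_{\Gamma_D}$ belongs to $H^2(\Omega)$, and $\|w\|_{H^2}\le C\|g\|_{L^2}$.*

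Both are standing hypotheses of [4, Chapter 2]: see Section 2.2 and inequality (2.7) there, and their use in the proofs of Lemmas 2 and 3 there. The further Assumption 3 of [4], on $W^{2,p}$-regularity, will not be used.

## 3 Finite Element estimator

Let $\mathcal T_h$ belong to a shape regular, quasi-uniform family of simplicial meshes of $\Omega$ that respect the partition of the boundary. Here $h$ is the largest element diameter. Let $V_h$ be the space of continuous piecewise polynomials of degree $r\ge1$, with Lagrange nodes $\boldsymbol\xi_k$, basis functions $\psi_k$ and interpolant $I_hv=\sum_kv(\boldsymbol\xi_k)\psi_k$. Put $V_h^0=V_h\cap H^1_{\Gamma_D}$. If $v$ is continuous on $\bar\Omega$ and vanishes on $\Gamma_D$, then $I_hv\in V_h^0$.

We fix $p$ with $d<p<\infty$. The letter $C$ denotes constants that depend only on $\Omega$ and its boundary partition, the coefficients, the mesh regularity constants, $r$ and the Lebesgue exponents involved. They never depend on $h$, $n$, $\lambda$, the data locations, $f_0$ or $g_0$.

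We take only the following textbook facts from the literature.

* *Sobolev, Morrey and trace inequalities* [1]. For $d<m<\infty$,
$$
\|v\|_{L^\infty}+\sup_{\mathbf x\ne\mathbf y}\frac{|v(\mathbf x)-v(\mathbf y)|}{|\mathbf x-\mathbf y|^{1-d/m}}\le C\|v\|_{W^{1,m}},\qquad \|v\|_{L^m}\le C\|v\|_{H^1},\tag{3}
$$
where the second inequality requires $m\le6$ if $d=3$. For $1<q<\infty$, $\|v\|_{L^q(\partial\Omega)}\le C\|v\|_{W^{1,q}}$.

* *Interpolation error* [7, Section 4.4]. For $1\le k\le r$ and $2\le q<\infty$,
$$
\|v-I_hv\|_{W^{1,q}}\le Ch^k|v|_{W^{k+1,q}}.\tag{4}
$$

* *Scaling* [7, Section 4.5]. For $v_h\in V_h$, $T\in\mathcal T_h$ and $1\le q<\infty$,
$$
|\psi_k|+h|\nabla\psi_k|\le C,\qquad \|v_h\|_{L^\infty(T)}\le Ch^{-d/q}\|v_h\|_{L^q(T)}.\tag{5}
$$

The estimator is defined as in [4, (2.24)].

**Problem 1.** *Find $\hat f_h\in V_h$, interpolating $h_D$ on $\Gamma_D$, and $\hat g_h\in V_h^0$ such that*

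$$
\begin{cases}
l(\hat f_h,\psi_h)+\lambda\,a(\psi_h,\hat g_h)=\frac1n\sum_{i=1}^nz_i\psi_h(\mathbf p_i)&\forall\psi_h\in V_h^0,\\[2pt]
a(\hat f_h,v_h)-\int_\Omega\hat g_hv_h=F(v_h)&\forall v_h\in V_h^0.
\end{cases}\tag{6}
$$

**Lemma 1.** *Problem 1 has a unique solution for every $h$ and every $\lambda>0$.*

*Proof.* The system is linear and square. Let $(f,g)\in V_h^0\times V_h^0$ solve it with zero data. The choice $\psi_h=f$, $v_h=g$ gives $\|f\|_n^2+\lambda\|g\|_{L^2}^2=0$, so $g=0$. Then $a(f,f)=0$, so $f=0$. $\square$

The solution is an affine function of the observations. Hence $f_h^*=\mathbb E[\hat f_h]$ and $g_h^*=\mathbb E[\hat g_h]$ solve Problem 1 with $f_0(\mathbf p_i)$ in place of $z_i$.

## 4 Bias of the Finite Element estimator

### 4.1 Reduction to the Galerkin error

Let $\varphi_h$ be the Galerkin approximation of $f_0$, which coercivity defines uniquely by

$$
\varphi_h-I_hf_0\in V_h^0,\qquad a(\varphi_h,v_h)=a(f_0,v_h)\quad\forall v_h\in V_h^0.\tag{7}
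$$

**Lemma 2.** *The bias satisfies*

$$
\mathcal E_h\le\Big(1+\frac2{\alpha^2}\Big)\Big(\|f_0-\varphi_h\|_n^2+\lambda\|g_0\|_{L^2}^2\Big)+2\lambda\|f_0-\varphi_h\|_{H^1}^2.
$$

*Proof.* By (2), (6) and (7), for all $\psi_h,v_h\in V_h^0$,

$$
l(f_h^*-f_0,\psi_h)+\lambda\,a(\psi_h,g_h^*)=0,\qquad a(f_h^*-\varphi_h,v_h)=\int_\Omega(g_h^*-g_0)v_h.\tag{8}
$$

Taking $\psi_h=f_h^*-\varphi_h\in V_h^0$ and $v_h=g_h^*$, we get

$$
l(f_h^*-f_0,f_h^*-\varphi_h)+\lambda\int_\Omega(g_h^*-g_0)g_h^*=0.
$$

Thus the pairs $(f_h^*-f_0,\,g_h^*-g_0)$ and $(f_h^*-\varphi_h,\,g_h^*)$ are orthogonal for the quadratic form $\|f\|_n^2+\lambda\|g\|_{L^2}^2$. Their difference is $(\varphi_h-f_0,\,-g_0)$, so Pythagoras' theorem gives

$$
\|f_h^*-f_0\|_n^2+\lambda\|g_h^*-g_0\|_{L^2}^2\le\|f_0-\varphi_h\|_n^2+\lambda\|g_0\|_{L^2}^2.\tag{9}
$$

Next, the choice $v_h=f_h^*-\varphi_h$ in (8) yields $\alpha\|f_h^*-\varphi_h\|_{H^1}\le\|g_h^*-g_0\|_{L^2}$. Therefore

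$$
\|f_h^*-f_0\|_{H^1}^2\le2\alpha^{-2}\|g_h^*-g_0\|_{L^2}^2+2\|f_0-\varphi_h\|_{H^1}^2,
$$

and the claim follows from (9). $\square$

This way of testing the system is the one in [4, (2.31)]. The gain comes from comparing with $\varphi_h$ alone, instead of with all pairs that satisfy the discrete PDE.

### 4.2 Discrete Green's function

It remains to control the point values of $f_0-\varphi_h$. Fix $\mathbf x_0\in\bar\Omega$ and define $G\in V_h^0$ by

$$
a(v_h,G)=v_h(\mathbf x_0)\qquad\forall v_h\in V_h^0.\tag{10}
$$

No constant below depends on $\mathbf x_0$. We use the weight

$$
\rho(\mathbf x)=h+|\mathbf x-\mathbf x_0|,\qquad h\le\rho\le2D.
$$

Let $m=6$ if $d=3$. If $d=2$, let $m<\infty$ be so large that $8/m<2-4/p$. In both cases $\mu=d/m$ satisfies $d/2-1\le\mu<1$, and we can fix $s$ with

$$
2-d+4\mu<s<d-2d/p.\tag{11}
$$

In particular $s>2\mu$. For $d=3$ these choices read $\mu=1/2$ and $1<s<3-6/p$, which is possible because $p>3$.

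The first test function in (10) is $G$ itself. By (5) and (3),

$$
\alpha\|G\|_{H^1}^2\le G(\mathbf x_0)\le\|G\|_{L^\infty}\le Ch^{-\mu}\|G\|_{L^m}\le Ch^{-\mu}\|G\|_{H^1},
$$

and hence

$$
\|G\|_{H^1}\le Ch^{-\mu},\qquad\|G\|_{L^\infty}\le Ch^{-2\mu}.\tag{12}
$$

The other two test functions give bounds that are uniform in $h$.

**Lemma 3.** $\displaystyle\int_\Omega\rho^{s-2}G^2\le C.$

*Proof.* For $h\le t\le4D$ put $\Omega_t=\{\mathbf x\in\Omega:\rho(\mathbf x)<t\}$ and $N=\|G\|_{L^2(\Omega_t)}$. Let $w\in H^1_{\Gamma_D}$ solve

$$
a(w,v)=\int_{\Omega_t}Gv\qquad\forall v\in H^1_{\Gamma_D}.
$$

Coercivity and Hölder's inequality give $\alpha\|w\|_{H^1}^2\le N|\Omega_t|^{1/2-1/m}\|w\|_{L^m}$, and $|\Omega_t|\le Ct^d$. By (3) and Assumption 2, respectively,

$$
\|w\|_{L^m}\le C\|w\|_{H^1}\le Ct^{d/2-\mu}N,\qquad\|w\|_{W^{1,m}}\le C\|w\|_{H^2}\le CN.
$$

For $\mathbf y\in\bar\Omega$, compare $w(\mathbf y)$ with the average of $w$ over $\Omega\cap B(\mathbf y,t)$. By convexity this set has measure at least $(t/4D)^d|\Omega|$. Hölder's inequality bounds the average and Morrey's inequality bounds the difference, so

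$$
\|w\|_{L^\infty}\le Ct^{-\mu}\|w\|_{L^m}+Ct^{1-\mu}\|w\|_{W^{1,m}}\le C\big(t^{d/2-2\mu}+t^{1-\mu}\big)N.
$$

Now test (10) with $I_hw$. Using (4), (5) and (12),

$$
\begin{aligned}
N^2=a(w,G)&=a(w-I_hw,G)+(I_hw)(\mathbf x_0)\\
&\le Ch\|w\|_{H^2}\|G\|_{H^1}+C\|w\|_{L^\infty}\le C\big(h^{1-\mu}+t^{d/2-2\mu}+t^{1-\mu}\big)N.
\end{aligned}
$$

Since $d/2-1\le\mu<1$, we have $h^{1-\mu}\le t^{1-\mu}\le Ct^{d/2-2\mu}$. Thus $\int_{\Omega_t}G^2\le Ct^{d-4\mu}$.

Finally, cover $\Omega$ by the layers $\{t_j/2\le\rho<t_j\}$, where $t_j=2^jh\le4D$ and $j\ge1$. Then

$$
\int_\Omega\rho^{s-2}G^2\le C\sum_jt_j^{\,s-2+d-4\mu}\le C,
$$

because the exponent is positive by (11). $\square$

**Lemma 4.** $\displaystyle\int_\Omega\rho^{s}|\nabla G|^2\le C.$

*Proof.* We test (10) with $v_h=I_h(\rho^sG)\in V_h^0$. Fix an element $T$ and put $G_T=\|G\|_{L^\infty(T)}$. For $\mathbf x\in T$, summing over the nodes of $T$,

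$$
\nabla v_h(\mathbf x)-\rho^s(\mathbf x)\nabla G(\mathbf x)=\sum_k\big[\rho^s(\boldsymbol\xi_k)-\rho^s(\mathbf x)\big]G(\boldsymbol\xi_k)\nabla\psi_k(\mathbf x).
$$

The same identity holds with the three gradients removed. Since $\rho$ is $1$-Lipschitz and $\rho\ge h$, it varies by at most a factor $2$ on $T$. The square bracket is therefore at most $Ch\rho^{s-1}(\mathbf x)$ in absolute value. By (5),

$$
|v_h-\rho^sG|+h|\nabla v_h-\rho^s\nabla G|\le Ch\rho^{s-1}G_T\quad\text{on }T.\tag{13}
$$

In particular $|v_h|\le C\rho^sG_T$ on $T$.

From (13), the bound $\rho\le2D$ and Young's inequality we obtain, on $T$,

$$
\begin{aligned}
\mathbf K\nabla v_h\cdot\nabla G+(\mathbf b\cdot\nabla v_h+cv_h)G
&\ge\alpha_K\rho^s|\nabla G|^2-C\rho^{s-1}G_T|\nabla G|-C\rho^{s-2}G_T^2\\
&\ge\tfrac12\alpha_K\rho^s|\nabla G|^2-C\rho^{s-2}G_T^2.
\end{aligned}
$$

On $\partial T\cap\Gamma_R$, since $\gamma\ge0$, (13) likewise gives $\gamma v_hG\ge-Ch\rho^{s-2}G_T^2$.

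We have $|T|+h|\partial T|\le Ch^d$, and $h^dG_T^2\le C\int_TG^2$ by (5). So each of the two negative terms has integral at most $C\int_T\rho^{s-2}G^2$ in absolute value. Summing over the elements,

$$
\tfrac12\alpha_K\int_\Omega\rho^s|\nabla G|^2\le a(v_h,G)+C\int_\Omega\rho^{s-2}G^2.
$$

The last integral is bounded by Lemma 3. By (10), (12) and $s>2\mu$,

$$
a(v_h,G)=v_h(\mathbf x_0)\le Ch^s\|G\|_{L^\infty}\le Ch^{s-2\mu}\le C.\qquad\square
$$

### 4.3 Bound for the bias

**Theorem 1.** *Let $d\in\{2,3\}$, let the domain and the meshes be as in Sections 2 and 3, and let Assumptions 1 and 2 hold. If $f_0\in W^{r+1,p}(\Omega)$ with $p>d$, then for every $h$, every $\lambda>0$ and every set of data locations*

$$
\mathcal E_h\le C\Big[(1+\lambda)\,h^{2r}|f_0|_{W^{r+1,p}}^2+\lambda\|g_0\|_{L^2}^2\Big].\tag{14}
$$

*The constant $C$ is independent of $h$, $n$, $\lambda$, the locations, $f_0$ and $g_0$.*

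*Proof.* Since $\Omega$ is bounded, the case $p=\infty$ follows from the case $p<\infty$. Put $\eta=f_0-I_hf_0$ and $\theta_h=\varphi_h-I_hf_0\in V_h^0$, so that $f_0-\varphi_h=\eta-\theta_h$. By (7), $a(\theta_h,v_h)=a(\eta,v_h)$ for all $v_h\in V_h^0$.

The choice $v_h=\theta_h$ gives $\|\theta_h\|_{H^1}\le C\|\eta\|_{H^1}$. The choice $v_h=G$, with Hölder's and the trace inequality, gives

$$
|\theta_h(\mathbf x_0)|=|a(\theta_h,G)|=|a(\eta,G)|\le C\|\eta\|_{W^{1,p}}\|G\|_{W^{1,p'}},
$$

where $1/p+1/p'=1$. Since $1/p'=(p-2)/(2p)+1/2$, Hölder's inequality also gives

$$
\|G\|_{W^{1,p'}}\le C\Big(\int_\Omega\rho^{-\frac{sp}{p-2}}\Big)^{\frac{p-2}{2p}}\Big(\int_\Omega\rho^s\big(G^2+|\nabla G|^2\big)\Big)^{\frac12}\le C.
$$

Indeed, the first integral is bounded because $\rho\ge|\mathbf x-\mathbf x_0|$ and $sp/(p-2)<d$ by (11). The second is bounded by Lemmas 3 and 4, since $\rho^s\le4D^2\rho^{s-2}$.

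The point $\mathbf x_0$ was arbitrary, so $\|\theta_h\|_{L^\infty}\le C\|\eta\|_{W^{1,p}}$. By (3) and (4),

$$
\|f_0-\varphi_h\|_{L^\infty}+\|f_0-\varphi_h\|_{H^1}\le C\|\eta\|_{W^{1,p}}\le Ch^r|f_0|_{W^{r+1,p}}.\tag{15}
$$

As $\|\cdot\|_n\le\|\cdot\|_{L^\infty}$, inserting (15) in Lemma 2 proves (14). $\square$

**Remark 1.** Theorem 3 of [4] concerns fixed $n$ and $\lambda$. Its conclusion (1) follows from (14), with constant $C(1+\lambda)$, by adding the nonnegative term $\lambda h^{2r}|g_0|_{W^{r,p}}^2$. Non-symmetric operators and non-homogeneous mixed boundary conditions are covered, since the proof uses neither the symmetry of $a$ nor the vanishing of $\eta$ on $\Gamma_D$.

**Remark 2.** The condition $g_0|_{\Gamma_D}=0$ is singled out in [4] as possibly restrictive. Remark 4 there observes that the term caused by its failure is at most $\lambda\|g_0\|_{L^p}^2$, and the simulations there show it to be hidden by the bias. Inequality (14) confirms this: no term beyond $\lambda\|g_0\|_{L^2}^2$ arises.

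## 5 Discussion

The proof has two independent parts. Lemma 2 replaces the constrained best approximation inequality of [4], the splitting of the constraint and the approximation of $g_0$. Lemmas 3 and 4 replace the $W^{1,p}$-stability of the Galerkin projection, which [4] quotes both for the bias bound and for the well-posedness of the discrete problem.

The second part is short because its steps do not feed back into one another. Lemma 3 bounds $G$ using only the crude energy estimate (12). It contains the only use of elliptic regularity, which is global, unweighted and for the operator $L$ itself. The lower order term in Lemma 4 is then already under control. Hence no superapproximation estimate, weighted regularity theorem or regularity of the adjoint problem is needed, and no parameter has to be made small to absorb an error term.

We do not reprove $W^{1,p}$-stability. Estimate (15) is weaker, and follows from that theorem wherever it is available, but it is all that the bias bound requires. As in [4, Theorem 3], the result concerns the bias only; for the variance see [3].
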